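# The Exact Convergence Exponent of the Rate-Distortion Function in Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate-distortion analysis of minimum excess risk compares two functions. The first, $D_n(R)$, is the least excess risk of a learner that sees $n$ i.i.d. samples and whose output carries at most $R$ nats about the parameter $W$. The second, $D^L(R)$, is the same quantity for an encoder that sees $W$ itself. We ask how fast the first converges to the second. For a finite sample space, any bounded loss, and a class of priors that includes all Dirichlet priors, we prove that
$$D_n(R)-D^L(R)=e^{-2\Phi(\eta^*)n+o(n)},\qquad \Phi(\eta)=\inf_{t>\eta}\frac{\eta\log\cosh t}{t-\eta}.$$
Here $\cosh\eta^*$ is the least $\ell_1$ norm of a *complex* probability vector at which the partition function of the optimal encoder vanishes. For general sample spaces, under a compactness condition met by compact parametric models and by VC classes, the exponent is at least $2\Phi(\operatorname{arsinh}(\pi/\lambda))$, where $-1/\lambda$ is the slope of $D^L$. Coin prediction attains this value for every $\lambda$. In contrast, constraining the information about the training set can leave a gap of $\Omega(1/n)$. The method also gives the exact geometric rate of the least bias of a $[0,1]$-valued estimator of an analytic function.

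## 1. Introduction

Minimum Excess Risk (MER) is the price that a Bayesian learner pays for observing a training set $Z^n$ in place of the parameter $W$ (Xu & Raginsky, 2020). Hafez-Kolahi et al. (2021) placed it in a family of three rate-distortion functions,
$$D^L(R)\le D_n(R)\le D_n^U(R).$$
Each minimizes the excess risk of a hypothesis $\hat h$. In $D_n$, the hypothesis is computed from $Z^n$ subject to $I(W;\hat h)\le R$, and MER is recovered once $R\ge I(W;Z^n)$. In $D^L$, it may be computed from $W$ directly. In $D_n^U$, it is computed from $Z^n$ subject to $I(Z^n;\hat h)\le R$.

The gap
$$\Gamma_n(R)=D_n(R)-D^L(R)$$
measures how far i.i.d. sampling, followed by the best post-processing, is from an optimal code for $W$. Hafez-Kolahi et al. (2021, Theorems 6 and 7) control it through $D_n^U-D^L$. They show that it tends to zero when the distortion is a distance and the posterior concentrates.

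In this work we ask for the true size of $\Gamma_n(R)$. To our knowledge this question has not been studied. The route through $D_n^U$ cannot give a general rate better than $1/n$ (Theorem 3), but the gap itself is exponentially small. We determine its exponent exactly on finite sample spaces (Theorem 5). For general sample spaces we find the worst possible exponent at each slope of $D^L$, under a mild compactness condition (Theorem 8 and Corollary 8.1).

### 1.1. An Appetizer for the Complex-Analytic View

Suppose that $W$ is the bias of a coin and that we predict the next toss under zero-one loss. For a symmetric prior, the best rate-limited encoder predicts heads with probability $1/(1+e^{-\lambda(2W-1)})$, where $\lambda$ depends on $R$.

A learner cannot evaluate this probability, since it knows $W$ only to within about $n^{-1/2}$. However, its risk and its information about $W$ depend only on its behavior *averaged over the training set*. It therefore needs an estimator of the logistic function with small bias and values in $[0,1]$. The variance of that estimator is irrelevant.

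The mean of such an estimator is a polynomial in $W$ of degree $n$. The logistic function has poles at $\frac12\pm\frac{i\pi}{2\lambda}$, and these limit the accuracy of every polynomial. For large $\lambda$, the requirement that the estimator be a probability limits it further. The function $\Phi$ accounts for both effects. In a general problem, the poles become the complex zeros of a partition function.

### 1.2. Outline of the Paper

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 relates the gap to the simulation of one channel. Section 5 contains the main results, Section 6 applies them, and Section 7 lists what remains open. The proofs are in the appendices.

## 2. Related Work

Rate-distortion lower bounds on Bayes risk were developed by Nokleby et al. (2016), Hafez-Kolahi et al. (2021) and Nokleby & Beirami (2021). Later work treats minimax excess risk (Hafez-Kolahi et al., 2022) and finite blocklengths (Sugiyama & Uchida, 2026). Park & Lee (2026) find the exponent of the unconstrained excess risk when $W$ takes finitely many values. That exponent is a Chernoff information. Ours has a different origin, and it is positive even when MER decays polynomially.

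The function $D_n^U$ is an indirect rate-distortion function (Witsenhausen, 1980). The function $D_n$ is an instance of the privacy-utility tradeoff with constrained observations of Wang et al. (2017), with the sensitive and useful variables both equal to $W$.

The closest techniques come from Bernoulli factories. Nacu & Peres (2005) show that analytic functions of a coin's bias can be simulated exactly with exponential tails. Holtz et al. (2011) and Taylor (2026) treat finite smoothness, and Dughmi et al. (2017) sample exactly from exponential weights with unknown means. Such samplers suggest that some exponential rate is available, and the weaker bound in Theorem 8(b) is an algebraic form of the basic race of Dughmi et al. Section 6.3 shows that bounds on their running times cannot yield the true exponent.

Approximation with positive Bernstein coefficients goes back to Lorentz (1963). Vinayak et al. (2019) bound the degree-$k$ Bernstein coefficients of the $j$th Chebyshev polynomial by $(k+1)e^{j^2/k}$. Appendix G contains a multivariate counterpart with the exponent needed here.

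We also borrow several classical ideas. The height in Section 5.1 is the extremal function of the simplex (Baran, 1992). The three-lines theorem was used in estimation by Polyanskiy et al. (2017). The link between zero-free regions and approximation of partition functions is developed by Barvinok (2016). Our upper bound follows the pattern of Gelfand's proof of Wiener's $1/f$ lemma (Rudin, 1991, Chapter 11).

## 3. Notation and Preliminaries

The spaces $\mathcal W,\mathcal Z,\mathcal H$ of parameters, samples and hypotheses are standard Borel. Given $W=w$, the samples are i.i.d. with law $P_w$, and $\hat P_n$ is their empirical measure. We write $Pf=\int f\,dP$, and $P^k$ for the $k$-fold product of $P$. Logarithms are natural. Constants $C$ do not depend on $n$.

The loss $\ell_h(z)\in[0,1]$ is jointly measurable. In supervised learning, $z=(x,y)$ and $\ell_h(z)=\ell(y,h(x))$. The distortion is $d(w,h)=P_w\ell_h-L^*(w)$, where $L^*(w)$ is the Bayes risk under $P_w$. Thus
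$$D^L(R)=\inf\{\mathbb E\,d(W,\hat h): I(W;\hat h)\le R\},$$
where the infimum is over all channels $Q=(Q_w)$ from $W$ to $\hat h$. The function $D_n$ adds the Markov constraint $W-Z^n-\hat h$, and $D_n^U$ further requires $I(Z^n;\hat h)\le R$.

Throughout, $R$ is a fixed **regular rate**. This means that $R>0$, that $D^L(R)>\inf_{R'}D^L(R')$, and that the infimum defining $D^L(R)$ is attained. Attainment is automatic for finite $\mathcal H$. By convexity, $D^L$ has a subgradient $-1/\lambda$ at $R$ with $0<\lambda<\infty$. Hence every channel satisfies
$$\mathcal L(Q):=I(W;\hat h)-R+\lambda\big(\mathbb E\,d(W,\hat h)-D^L(R)\big)\ge0. \tag{1}$$

Let $q$ be the law of $\hat h$ under an optimal channel. Define the **partition function**, the Gibbs density and the Gibbs channel by
$$\Lambda(P)=\int e^{-\lambda P\ell_h}\,q(dh),\qquad g_h(P)=\frac{e^{-\lambda P\ell_h}}{\Lambda(P)},\qquad G_w(dh)=g_h(P_w)\,q(dh). \tag{2}$$
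We abbreviate $g_h(P_w)$ to $g_h(w)$. Note that $e^{-\lambda}\le g_h\le e^{\lambda}$.

## 4. The Gap and the Simulation of the Optimal Channel

The first lemma shows that a nearly optimal channel must imitate the Gibbs density. Parts (a) and (b) are the classical optimality conditions (Csiszár, 1974).

**Lemma 1.**

*(a) The channel $G$ has rate $R$ and distortion $D^L(R)$. Every channel satisfies $\mathcal L(Q)\le\mathbb E\,\mathrm{KL}(Q_W\|G_W)$.*

*(b) $\mathbb E\,g_h(W)\le1$ for every $h\in\mathcal H$.*

*(c) If $Q_w(dh)=p_h(w)\,q'(dh)$, where $q'$ is the law of $\hat h$ under $Q$, then*
$$\mathcal L(Q)\ge\int\mathbb E\Big(\sqrt{p_h(W)}-\sqrt{g_h(W)}\Big)^2q'(dh).$$

Conversely, a bias of $\varepsilon$ costs only $O(\varepsilon^2)$, even though the rate constraint must hold exactly.

**Lemma 2.** *There are $C,\varepsilon_0>0$ with the following property. Suppose that a learner draws $\hat h$ from a $q$-density $\hat p_h(Z^n)\ge e^{-\lambda}/2$, and that*
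$$\sup_{w,h}\big|P_w^n\hat p_h-g_h(w)\big|\le\varepsilon\le\varepsilon_0.$$
*Then $\Gamma_n(R)\le C\varepsilon^2$.*

### 4.1. The Limit of the Route through $D_n^U$

The upper function also charges for $I(Z^n;\hat h\mid W)$, which no reduction of bias can remove.

**Theorem 3.** *Let $\mathcal Z$ be finite, let $P_w=w$, and let the prior be Dirichlet with parameters summing to $A$. Then*
$$\liminf_{n\to\infty}\,n\big(D_n^U(R)-D^L(R)\big)\ge\frac{2A^2R^2}{\lambda^3}.$$

## 5. Complex-Analytic Study of the Gap

### 5.1. Zeros of the Partition Function

Let $\mathcal Z=\{1,\dots,m\}$, let $\mathcal W$ be the probability simplex $\Delta$, and let $P_w=w$. We call the prior **thick** if there are $b,c>0$ such that
$$\Pr\big(W\in(1-r)w+r\Delta\big)\ge cr^b\qquad\text{for all } w\in\Delta,\ 0<r\le1.$$
This holds whenever the prior has a density bounded below by a multiple of a power of $\prod_zw_z$. In particular, every Dirichlet prior is thick.

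Formula (2) extends $\Lambda$ to an entire function on $\Delta_{\mathbb C}=\{\nu\in\mathbb C^m:\sum_z\nu_z=1\}$. Define the **height** of $\nu\in\Delta_{\mathbb C}$ to be $\operatorname{arcosh}\|\nu\|_1$. It vanishes exactly on $\Delta$. Put
$$\eta^*=\inf\{\operatorname{arcosh}\|\nu\|_1:\nu\in\Delta_{\mathbb C},\ \Lambda(\nu)=0\},$$
$$\eta_\lambda=\operatorname{arsinh}\frac\pi\lambda,\qquad\Phi(\eta)=\inf_{t>\eta}\frac{\eta\log\cosh t}{t-\eta}\quad(\eta>0).$$

**Lemma 4.**

*(a) If $\nu$ has height $s$ and $y_z^2=\nu_z$ for all $z$, then $\operatorname{Re}y$ and $\operatorname{Im}y$ are orthogonal, with Euclidean norms $\cosh(s/2)$ and $\sinh(s/2)$.*

*(b) If $\nu$ has height at most $s<\eta_\lambda$ and $x\in[0,1]^m$, then $\operatorname{Re}e^{-\lambda\nu\cdot x}\ge e^{-\lambda\cosh s}\cos(\frac\lambda2\sinh s)>0$.*

*(c) The infimum $\eta^*$ is attained, and $\eta_\lambda\le\eta^*<\infty$.*

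*(d) $\Phi$ is continuous and $\log\cosh\eta<\Phi(\eta)\le\eta$. The equality $\Phi(\eta)=\eta$ holds exactly when $\eta\ge\log2$. As $\eta\to0$, $\Phi(\eta)\sim2\eta^2$.*

We can now state the main result.

**Theorem 5.** *For a finite sample space, a thick prior, any loss with values in $[0,1]$, and any regular rate,*
$$\lim_{n\to\infty}-\frac1n\log\big(D_n(R)-D^L(R)\big)=2\Phi(\eta^*).$$

In particular, the gap is positive for every $n$. For Dirichlet priors, Theorems 3 and 5 show that all but an exponentially small fraction of $D_n^U-D^L$ lies between $D_n$ and $D_n^U$.

### 5.2. Lower Bound

The output density of a learner is a homogeneous polynomial $p(w)$ of degree $n$ with nonnegative coefficients. At height $t$ it can therefore grow only like $\cosh^nt$. By Lemma 1(c), a small gap makes the entire function
$$F(\nu)=p(\nu)\,e^{\lambda\nu\ell_h}\Lambda(\nu)-1$$
small on $\Delta$ for some $h$. But $F=-1$ at every zero of $\Lambda$.

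By Lemma 4(a), a zero of height $\eta^*$ is reached by following a Fisher–Rao geodesic of the simplex for imaginary time $\eta^*$. The three-lines theorem along this geodesic gives the lower bound on the gap (Appendix E).

### 5.3. Upper Bound

By Lemma 2, we need a nearly unbiased estimator of $g_h$, and the difficulty is the factor $1/\Lambda$. We collect the functions that have good estimators into a Banach algebra and show that $\Lambda$ is invertible there. In this subsection $\mathcal Z$ is arbitrary.

Fix $\kappa>0$ and a weight $\omega$ on $\mathcal Z$, equal to $1-\beta$ on a measurable set $B$ and to $M$ elsewhere. We allow two choices. The **plain weight** is $\omega\equiv1$, with $\beta=0$, $M=1$ and $B=\mathcal Z$. It suffices for everything except Theorem 8(a). Otherwise $0<\beta\le\frac12$, $M\ge1$, and $\delta=\sup_wP_w(B^c)$ must satisfy
$$\delta\le\beta/M,\qquad 2M\delta^{\beta/M}\le e^{-\kappa}. \tag{3}$$
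In both cases the set $\mathcal P$ of probability measures with $P\omega\le1$ contains every $P_w$.

For a bounded measurable kernel $\phi:\mathcal Z^k\to\mathbb C$ with $k\ge0$, let
$$\operatorname{cost}(\phi)=\max\Big\{\sup_{\mathcal Z^k}\frac{|\phi|}{\omega^{\otimes k}},\ \ e^{\kappa k}\sup_w|P_w^k\phi|\Big\}.$$
The first term controls the size of the kernel as an estimator. The second controls the bias from omitting it when fewer than $k$ samples are available.

Let $\mathcal A$ consist of the functions on $\mathcal P$ that have a representation
$$f(P)=\sum_jP^{k_j}\phi_j,\qquad\sum_j\operatorname{cost}(\phi_j)<\infty.$$
Let $\|f\|$ be the infimum of the total cost. Then $|f(P)|\le\|f\|$ and $\|1\|=1$. Costs are submultiplicative under tensor products. Absolutely convergent series converge, because their representations can be concatenated. Hence $\mathcal A$ is a commutative unital Banach algebra. Expanding the exponential shows that $\Lambda\in\mathcal A$.

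**Lemma 6.** *If $\Lambda$ is invertible in $\mathcal A$, then $\Gamma_n(R)=O(e^{-2\kappa n})$.*

A *character* of $\mathcal A$ is a nonzero multiplicative linear functional $\chi$. Gelfand's theory says that $|\chi(f)|\le\|f\|$, and that $f$ is invertible if and only if no character vanishes on it (Rudin, 1991, Chapters 10 and 11). The next lemma is the central step. It says that characters act like complex probability vectors of bounded height.

**Lemma 7.** *Let $\kappa=\Phi(\eta)$, and let $\psi_1,\dots,\psi_m\ge0$ be measurable functions on $\mathcal Z$ with sum one. For every character $\chi$, the vector $\nu_r=\chi(P\mapsto P\psi_r)$ belongs to $\Delta_{\mathbb C}$ and has height at most*
$$\eta'=\eta\Big(1+\frac1\kappa\log\frac1{1-\beta}\Big).$$

For finite $\mathcal Z$ and the plain weight, $\Lambda$ is therefore invertible whenever $\eta<\eta^*$. This matches the lower bound.

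### 5.4. Relation between the Exponent and the Slope

The inequality $\eta^*\ge\eta_\lambda$ does not involve the size of $\mathcal Z$, which suggests a bound for general models. Call a problem **precompact** if, for every $\delta>0$, there is a measurable set $B$ with $\sup_wP_w(B^c)\le\delta$ such that the functions $h\mapsto\ell_h(z)$, $z\in B$, form a totally bounded subset of $L^1(q)$. Each of the following conditions is sufficient (Appendix I).

- The family $\{P_w\}$ is totally bounded in total variation. This covers compact parameter spaces with densities continuous in $w$, under any bounded loss.
- The class $\mathcal H$ is countable. The model is then arbitrary.
- The class $\mathcal H$ has finite VC dimension and the loss is zero-one. The model is again arbitrary.

**Theorem 8.** *Let the sample space and the prior be arbitrary, and let $R$ be regular.*

*(a) If the problem is precompact, then $\Gamma_n(R)=O(e^{-2\kappa n})$ for every $\kappa<\Phi(\eta_\lambda)$.*

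*(b) In every case, $\Gamma_n(R)=O(e^{-2\kappa n})$ for every $\kappa<\log\big(\lambda^{-1}\log(1+e^\lambda)\big)$.*

Neither part requires a metric distortion or a consistent posterior.

## 6. Applications

### 6.1. Coin Prediction

The example of Section 1.1 is a worst case among all precompact problems.

**Corollary 8.1.** *Let $\mathcal Z=\mathcal H=\{0,1\}$, with zero-one loss and a symmetric Beta prior. Each $\lambda>0$ corresponds to a regular rate $R_\lambda$, these rates fill $(0,\log2)$, and*
$$\lim_{n\to\infty}-\frac1n\log\Gamma_n(R_\lambda)=2\Phi(\eta_\lambda).$$
*Hence the exponent in Theorem 8(a) is optimal for every $\lambda$.*

Since $\sinh(\log2)=3/4$, the exponent changes form at $\lambda=4\pi/3$. For $\lambda\le4\pi/3$,
$$\Gamma_n(R_\lambda)=\Big(\frac{\lambda}{\pi+\sqrt{\pi^2+\lambda^2}}\Big)^{2n+o(n)}.$$
For larger $\lambda$ the decay is strictly slower than this expression. As $\lambda\to\infty$, the exponent is asymptotic to $4\pi^2/\lambda^2$.

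### 6.2. Bias of Bounded Estimators

Let $f:[0,1]\to(0,1)$ be analytic. Let $\eta_f$ be the supremum of the $\eta$ for which $f$ extends holomorphically to the ellipse $\{x:|x|+|1-x|<\cosh\eta\}$, and assume $\eta_f<\infty$. Define
$$\operatorname{bias}_n(f)=\min_{\hat f:\{0,1\}^n\to[0,1]}\ \max_{x\in[0,1]}\big|\mathbb E_x\hat f-f(x)\big|.$$
This is also the least error with which $n$ tosses of an $x$-coin can simulate an $f(x)$-coin.

**Theorem 9.** $\ \limsup_{n\to\infty}\operatorname{bias}_n(f)^{1/n}=e^{-\Phi(\eta_f)}$.

If $\hat f$ may take arbitrary real values, Bernstein's classical theorem on polynomial approximation gives $e^{-\eta_f}$. The range constraint therefore leaves the geometric rate unchanged exactly when $\eta_f\ge\log2$.

### 6.3. Comparison with Exact Sampling

One could run an exact sampler for $f$, stop it after $n$ tosses, and bound the bias by the probability that its running time $N$ exceeds $n$. The converse argument of Nacu & Peres (2005) shows what this can give.

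Suppose that $\sup_x\Pr_x(N>n)=O(e^{-\kappa n})$. Then $f(x)=\sum_n\Pr_x(N=n,\text{ output }1)$. The $n$th term is homogeneous of degree $n$ in $(x,1-x)$ with nonnegative coefficients, so it is $O(e^{-\kappa n}\cosh^nt)$ at height $t$. The series continues $f$ to every height with $\log\cosh t<\kappa$. Consequently
$$\kappa\le\log\cosh\eta_f<\Phi(\eta_f).$$
This method always falls short, by a factor tending to at least four as $\eta_f\to0$.

## 7. Conclusion and Future Work

At a fixed regular rate, i.i.d. samples approach an optimal code for the parameter exponentially fast. On finite sample spaces with thick priors, the exponent is determined by the lowest complex zero of the partition function. Among precompact problems with a given slope, coin prediction has the smallest exponent.

Several questions remain open. The exact formula does not cover lower-dimensional submodels, such as those with a known input distribution. For these we prove only the bound of Theorem 8(a). We do not know whether that bound holds without precompactness. The learner comes from Gelfand's theorem, so we have no explicit constants and no efficient implementation. Finally, our estimates are not uniform in $R$, and they do not describe rates that grow with $n$.

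# Appendices

## A. Proof of Lemma 1

For a probability measure $\mu$ on $\mathcal H$, define $\Lambda_\mu$ and $G^\mu$ by (2) with $\mu$ in place of $q$. Put $\Psi(\mu)=-\mathbb E[\log\Lambda_\mu(P_W)+\lambda L^*(W)]$. Every channel satisfies
$$I(W;\hat h)+\lambda\mathbb E\,d\ \le\ \mathbb E\,\mathrm{KL}(Q_W\|\mu)+\lambda\mathbb E\,d\ =\ \Psi(\mu)+\mathbb E\,\mathrm{KL}(Q_W\|G_W^\mu), \tag{A.1}$$
with equality when $\mu$ is the law of $\hat h$.

(a) Let $J=R+\lambda D^L(R)$. By (1), the left side of (A.1) is at least $J$. Taking $Q=G^\mu$ gives $\Psi(\mu)\ge J$ for all $\mu$. For the optimal channel the left side is at most $J$, so it equals $J$ and the rate is $R$. The equality case with $\mu=q$ now forces $\Psi(q)=J$ and $Q_W=G_W$ almost surely. The bound on $\mathcal L$ is (A.1) with $\mu=q$.

(b) Since $q$ minimizes $\Psi$,
$$0\le\Psi((1-t)q+t\delta_h)-\Psi(q)=-\mathbb E\log\big(1-t+tg_h(W)\big).$$
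Divide by $t$ and let $t\downarrow0$.

(c) Since $J=\Psi(q)$, we have $\lambda\mathbb E\,d-J=-\mathbb E\log g_{\hat h}(W)$. Therefore
$$\mathcal L(Q)=\int\mathbb E\Big[p_h(W)\log\frac{p_h(W)}{g_h(W)}\Big]q'(dh).$$
Apply $x\log(x/y)\ge x-y+(\sqrt x-\sqrt y)^2$. The linear terms contribute a nonnegative amount by (b), because $\mathbb E\,p_h(W)=1$ for $q'$-almost every $h$. ∎

## B. Proof of Lemma 2

Assume $\varepsilon\le\min\{1,R/(2\lambda)\}$. For $|t|\le e^{-\lambda}/2$, including negative $t$, the function $(1-t)\hat p_h+t$ is a probability density with respect to $q$. It defines a learner, whose channel we call $Q^t$. The density of $Q_w^t$ differs from $g_h(w)$ by at most $\varepsilon+|t|(e^\lambda+1)$. Lemma 1(a), together with $\mathrm{KL}\le\chi^2$ and $g_h\ge e^{-\lambda}$, gives
$$\mathcal L(Q^t)\le C_1(\varepsilon^2+t^2).$$

The distortion of $Q^t$ is $(1-t)d_0+td_1$. Here $|d_0-D^L(R)|\le\varepsilon$, and $d_1$ is the distortion of a draw from $q$ independent of $W$. By (1), $d_1\ge D^L(R)+R/\lambda$, so $d_1-d_0\ge R/(2\lambda)$.

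Hence, for each $s\in[0,\varepsilon]$, some $t$ with $|t|\le4\lambda\varepsilon/R$ gives distortion exactly $D^L(R)+s$. This $t$ is admissible when $\varepsilon_0$ is small. It satisfies $\mathcal L(Q^t)\le C_2\varepsilon^2$, with $C_2$ independent of $s$.

Choose $s=C_2\varepsilon^2/\lambda$, which is at most $\varepsilon$ when $\varepsilon_0$ is small. Then $I(W;\hat h)=R+\mathcal L(Q^t)-\lambda s\le R$. The learner is feasible, so $\Gamma_n(R)\le s$. ∎

## C. Proof of Theorem 3

The first step is a conjugate-prior identity of the kind used in fingerprinting arguments (Steinke & Ullman, 2017). Consider a learner with $I(Z^n;\hat h)\le R$ and distortion $D$, and let $\bar w=\mathbb EW$. Since $\mathbb E[W\mid Z^n,\hat h]=(n\hat P_n+A\bar w)/(n+A)$,
$$\mathbb E\big[(W-\hat P_n)\ell_{\hat h}\big]=\frac An\,\mathbb E\big[(\bar w-W)\ell_{\hat h}\big]\ge\frac An\big(D^L(0)-D\big).$$

For i.i.d. samples and a loss in $[0,1]$, the expected generalization gap is at most $\sqrt{I(Z^n;\hat h)/(2n)}$ (Xu & Raginsky, 2017). We apply this conditionally on $W$ and use Jensen's inequality. The result is
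$$I(Z^n;\hat h\mid W)\ge\frac{2A^2}{n}\big(D^L(0)-D\big)_+^2.$$
Also $I(W;\hat h)\le R-I(Z^n;\hat h\mid W)$. Inserting this in (1) and letting $D\to D_n^U(R)$ gives
$$\lambda\big(D_n^U(R)-D^L(R)\big)\ge\frac{2A^2}n\big(D^L(0)-D_n^U(R)\big)_+^2.$$
Along any subsequence on which $n(D_n^U(R)-D^L(R))$ is bounded, $D_n^U(R)\to D^L(R)$. The claim follows from $D^L(0)-D^L(R)\ge R/\lambda$. ∎

## D. Proof of Lemma 4

(a) Write $y=y'+iy''$ with $y',y''$ real. The identity $\sum_zy_z^2=1$ gives $y'\cdot y''=0$ and $\|y'\|_2^2-\|y''\|_2^2=1$. Also $\|y'\|_2^2+\|y''\|_2^2=\cosh s$. These equations determine the two norms.

(b) By (a) and Cauchy–Schwarz, $\|\operatorname{Im}\nu\|_1=2\sum_z|y_z'y_z''|\le\sinh s$. The coordinates of $\operatorname{Im}\nu$ sum to zero, so
$$|\operatorname{Im}(\nu\cdot x)|\le\tfrac12\sinh s<\frac{\pi}{2\lambda}.$$
Finally, $\operatorname{Re}(\nu\cdot x)\le\cosh s$.

(c) Integrating (b) against $q$ gives $\eta^*\ge\eta_\lambda$. If a zero exists, the infimum is attained by compactness.

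Suppose there is no zero, and take $w,w'\in\Delta$. The function $\xi\mapsto\Lambda(w+\xi(w'-w))$ is entire, zero-free and of exponential type. By Hadamard's factorization theorem its logarithm is affine. The second derivative of that logarithm at zero is $\lambda^2\operatorname{Var}_{h\sim G_w}((w'-w)\ell_h)$. Thus $(w'-w)\ell_h$ is $q$-almost surely constant, and $G_w=G_{w'}$. So $G$ has rate zero, contradicting Lemma 1(a).

(d) The ratio $\log\cosh t/(t-\eta)$ tends to $\infty$ as $t\downarrow\eta$ and to $1$ as $t\to\infty$. At each $t>\eta$ it exceeds $(\log\cosh t)/t\ge(\log\cosh\eta)/\eta$, and the last quantity is less than $1$. This gives both inequalities.

The function $\eta/\Phi(\eta)=\sup_{t>0}(t-\eta)/\log\cosh t$ is finite and convex, hence continuous. The equality $\Phi(\eta)=\eta$ means that $t-\log\cosh t\le\eta$ for all $t$, and the left side increases to $\log2$.

For the asymptotics, $t=2\eta$ gives $\Phi(\eta)\le2\eta^2$. Values of $t$ bounded away from zero give at least a constant multiple of $\eta$, so only $t\to0$ matters. There $\log\cosh t\sim t^2/2$, and $t^2/(t-\eta)\ge4\eta$. ∎

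## E. Proof of the Lower Bound in Theorem 5

**Step 1: from averages to maxima.** Every real polynomial $f$ of degree at most $N\ge1$ satisfies
$$\max_\Delta|f|\le CN^{2b}\,\mathbb E|f(W)|. \tag{E.1}$$
Indeed, Markov's inequality says that a polynomial of degree $N$ on $[0,1]$ has derivative at most $2N^2$ times its maximum modulus. Apply it on the segments that start at a maximizer $w_0$ of $|f|$. It shows that $|f|\ge\frac12|f(w_0)|$ on $(1-r)w_0+r\Delta$ for $r=1/(4N^2)$. Thickness gives (E.1).

**Step 2: extracting a polynomial.** Put $\varepsilon_n^2=\lambda\Gamma_n(R)+n^{-n}$. Some feasible learner $K(dh\mid z^n)$ has $\mathcal L\le\varepsilon_n^2$. Let $q'$ be its output law. Every $z^n$ has positive marginal probability, so $K(\cdot\mid z^n)\ll q'$. Its channel therefore has density
$$p_h(w)=\sum_{z^n}\frac{dK(\cdot\mid z^n)}{dq'}(h)\,w_{z_1}\cdots w_{z_n}.$$

By Lemma 1(c), there is an $h$ such that $p=p_h$ satisfies $\mathbb E\,p(W)=1$ and $\mathbb E(\sqrt p-\sqrt{g_h})^2\le\varepsilon_n^2$. Cauchy–Schwarz and Lemma 1(b) give
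$$\mathbb E|p(W)-g_h(W)|\le2\varepsilon_n.$$
The polynomial $p$ is homogeneous with nonnegative coefficients. Hence $|p(\nu)|\le p(|\nu_1|,\dots,|\nu_m|)$, and (E.1) gives
$$|p(\nu)|\le Cn^{2b}\|\nu\|_1^n. \tag{E.2}$$

**Step 3: an entire function.** Let
$$S(\nu)=e^{\lambda\nu\ell_h}\Lambda(\nu)=\int e^{\lambda\nu(\ell_h-\ell_{h'})}q(dh'),\qquad F=pS-1.$$
On $\Delta$ we have $S=1/g_h$, so $\mathbb E|F(W)|\le2e^\lambda\varepsilon_n$. Truncating the exponential series at degree $n$ changes $S$ by at most $e^\lambda\lambda^n/n!$ on $\Delta$. It turns $F$ into a polynomial of degree at most $2n$. By (E.1) and (E.2),
$$\max_\Delta|F|\le Cn^{4b}(\varepsilon_n+\lambda^n/n!).$$
Fix $t>\eta^*$. At height $t$ we have $|S|\le e^{\lambda\cosh t}$, so $|F|\le C_tn^{2b}\cosh^nt$. None of these constants depends on $h$.

**Step 4: three lines.** Let $\zeta$ be a zero of $\Lambda$ of height $\eta^*$. By Lemma 4(a), there are real orthonormal vectors $u,v$ with $\zeta_z=(u_z\cosh\frac{\eta^*}2+iv_z\sinh\frac{\eta^*}2)^2$. Define
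$$\nu_z(\theta)=\big(u_z\cos\tfrac\theta2+v_z\sin\tfrac\theta2\big)^2.$$
This curve is entire and $2\pi$-periodic, lies in $\Delta_{\mathbb C}$, and satisfies $\nu(i\eta^*)=\zeta$. Its height is $|\operatorname{Im}\theta|$, because
$$\|\nu(\theta)\|_1=|\cos\tfrac\theta2|^2+|\sin\tfrac\theta2|^2=\cosh(\operatorname{Im}\theta).$$
Apply Hadamard's three-lines theorem to $F(\nu(\theta))$ on the strip $0\le\operatorname{Im}\theta\le t$. Since $F(\zeta)=-1$,
$$1\le\big[Cn^{4b}(\varepsilon_n+\lambda^n/n!)\big]^{1-\eta^*/t}\,\big[C_tn^{2b}\cosh^nt\big]^{\eta^*/t}.$$
The terms $\lambda^n/n!$ and $n^{-n}$ decay faster than any exponential. Therefore
$$\limsup_{n\to\infty}-\frac1n\log\Gamma_n(R)\le\frac{2\eta^*\log\cosh t}{t-\eta^*}.$$
Taking the infimum over $t$ gives $2\Phi(\eta^*)$. ∎

## F. Proof of Lemma 6

Multiply a fixed representation of $1/\Lambda$ by the series $\sum_k\frac{(-\lambda)^k}{k!}P^k\ell_h^{\otimes k}$. Since $\operatorname{cost}(\ell_h^{\otimes k})\le(2e^\kappa)^k$, we obtain
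$$g_h(P)=\sum_jP^{k_j}\phi_{j,h}\quad(P\in\mathcal P),\qquad\operatorname{cost}(\phi_{j,h})\le a_j,\qquad\sum_ja_j<\infty.$$
The numbers $k_j$ and $a_j$ do not depend on $h$, and the kernels are jointly measurable. By taking real parts, we may assume that the kernels are real.

For a kernel $\phi$ of order $k\le n$, let $U_n\phi$ be its average over all ordered $k$-tuples of samples with distinct indices. Set
$$\hat g_h=\sum_{j:\,k_j\le n}U_n\phi_{j,h}.$$

**Bias.** Each $U_n\phi$ is unbiased, so
$$|P_w^n\hat g_h-g_h(w)|\le\sum_{j:\,k_j>n}a_je^{-\kappa k_j}\le Ce^{-\kappa n}. \tag{F.1}$$

**Positivity.** Let $\mathcal E$ be the event $\hat P_n\in\mathcal P$. On $\mathcal E$, Maclaurin's inequality gives $U_n\omega^{\otimes k}\le(\hat P_n\omega)^k\le1$. Hence both $U_n\phi_{j,h}$ and $\hat P_n^{k_j}\phi_{j,h}$ are bounded in modulus by $a_j$.

A sample of $k$ indices drawn with replacement contains a repetition with probability at most $k^2/(2n)$. Also $|\phi_{j,h}|\le a_jM^{k_j}$. So the two averages differ by at most $a_jM^{k_j}k_j^2/n$. On $\mathcal E$ we conclude that
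$$|\hat g_h-g_h(\hat P_n)|\le\sum_ja_j\min\{2,\ M^{k_j}k_j^2/n\}. \tag{F.2}$$
This bound includes the omitted terms, since their minimum is at least one. The right side is deterministic and tends to zero by dominated convergence.

**The exceptional event.** For the plain weight, $\mathcal E$ always holds. Otherwise, outside $\mathcal E$ more than $n\beta/M$ samples lie in $B^c$. By (3),
$$P_w^n(\mathcal E^c)\le2^n\delta^{n\beta/M}\le M^{-n}e^{-\kappa n}.$$
Since $|\hat g_h|\le CM^n$ everywhere, this event contributes $O(e^{-\kappa n})$ to the mean of $\hat g_h$.

**The learner.** Define $\hat p_h=\hat g_h+1-\int\hat g_{h'}\,q(dh')$ on $\mathcal E$, and $\hat p_h=1$ elsewhere. Then $\hat p$ integrates to one. Recall that $\int g_h(P)\,q(dh)=1$ and $g_h\ge e^{-\lambda}$. By (F.2), $\hat p_h\ge e^{-\lambda}/2$ for large $n$. By (F.1) and the preceding paragraph, the bias of $\hat p_h$ is $O(e^{-\kappa n})$ uniformly in $w$ and $h$. Lemma 2 completes the proof. ∎

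## G. Proof of Lemma 7

We have $\sum_r\nu_r=\chi(1)=1$. Let $s$ be the height of $\nu$, and assume $s>0$. By Lemma 4(a), $\nu_r=y_r^2$, where $y=u\cosh\frac s2+iv\sinh\frac s2$ and $u,v$ are real and orthonormal.

**Step 1: polynomials that are large at $\nu$.** Define $T_j$ by
$$T_j(x_1^2,\dots,x_m^2)=2^{-m}\sum_{\sigma\in\{\pm1\}^m}\Big(\sum_r\sigma_r(u_r-iv_r)x_r\Big)^{2j}.$$
The right side is even in each $x_r$, so $T_j$ is a homogeneous polynomial of degree $j$.

Every real vector $x$ satisfies $|(u-iv)\cdot x|\le\|x\|_2$. At a point $\mu\in\Delta_{\mathbb C}$ of height $t$, Lemma 4(a) therefore bounds each inner sum by $\cosh\frac t2+\sinh\frac t2=e^{t/2}$. Thus
$$|T_j(\mu)|\le e^{jt}. \tag{G.1}$$

At $\nu$ we have $T_j(\nu)=2^{-m}\sum_\sigma\rho_\sigma^j$ for numbers $\rho_\sigma$ independent of $j$, and $\rho_{(1,\dots,1)}=e^s$. The generating function
$$\sum_jT_j(\nu)\xi^j=2^{-m}\sum_\sigma\frac1{1-\rho_\sigma\xi}$$
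has a pole at $e^{-s}$, because terms with the same pole are identical and cannot cancel. Hence
$$\limsup_{j\to\infty}|T_j(\nu)|^{1/j}\ge e^s. \tag{G.2}$$

**Step 2: their Bernstein coefficients.** Let $\tau=\kappa/\eta\in(0,1]$. The definition of $\Phi$ gives
$$\tau t\le\kappa+\log\cosh t$$
for $t>\eta$, and the same inequality is trivial for $0\le t\le\eta$. Put $k=\lceil j/\tau\rceil\ge j$. By (G.1), $|T_j(\mu)|\le e^{\kappa k}\|\mu\|_1^k$ on $\Delta_{\mathbb C}$. Expand
$$\Big(\sum_r\mu_r\Big)^{k-j}T_j(\mu)=\sum_{|\alpha|=k}c_\alpha\binom k\alpha\mu^\alpha.$$
By homogeneity and continuity, this polynomial is bounded by $e^{\kappa k}\|\mu\|_1^k$ on all of $\mathbb C^m$. Cauchy's estimate on the torus $|\mu_r|=\alpha_r/k$ gives
$$|c_\alpha|\binom k\alpha(\alpha/k)^\alpha\le e^{\kappa k}.$$
The factor $\binom k\alpha(\alpha/k)^\alpha$ is the probability of a type class under its own type. It is at least $(k+1)^{-m}$ (Cover & Thomas, 2006, Theorem 11.1.4). So $|c_\alpha|\le(k+1)^me^{\kappa k}$.

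**Step 3: their norms.** Given $k$ samples, label them independently, assigning label $r$ to a sample $z$ with probability $\psi_r(z)$. Let $\phi(z^k)$ be the expectation of $c_\alpha$, where $\alpha$ is the vector of label counts. Then
$$P^k\phi=T_j(P\psi_1,\dots,P\psi_m),\qquad|\phi|\le(k+1)^me^{\kappa k}.$$
Moreover, $|P_w^k\phi|\le1$ by (G.1) with $t=0$. Since $\omega\ge1-\beta$,
$$|T_j(\nu)|=|\chi(P\mapsto P^k\phi)|\le\operatorname{cost}(\phi)\le(k+1)^m(1-\beta)^{-k}e^{\kappa k}.$$
Take $j$th roots and use (G.2). Since $k/j\to1/\tau$, we obtain $s\le\tau^{-1}(\kappa+\log\frac1{1-\beta})=\eta'$. ∎

## H. Proof of the Upper Bound in Theorem 5

Fix $0<\eta<\eta^*$, and use $\kappa=\Phi(\eta)$ with the plain weight. Let $\chi$ be a character, and put $\nu_z=\chi(P\mapsto P\{z\})$. By Lemma 7, $\nu$ has height at most $\eta$.

The series $\Lambda=\sum_k\frac{(-\lambda)^k}{k!}\int(P\ell_h)^kq(dh)$ converges in $\mathcal A$, and its terms are polynomials in the coordinates of $P$. Hence $\chi(\Lambda)=\Lambda(\nu)\ne0$. So $\Lambda$ is invertible, and Lemma 6 gives $\Gamma_n(R)=O(e^{-2\Phi(\eta)n})$. Let $\eta\uparrow\eta^*$ and use the continuity of $\Phi$. ∎

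## I. Proof of Theorem 8

(a) By continuity of $\Phi$, it suffices to treat $\kappa=\Phi(\eta)$ with $0<\eta<\eta_\lambda$. Choose $\beta\in(0,\frac12]$ so that $\eta'<\eta_\lambda$ in Lemma 7. Let $c_0>0$ be the bound of Lemma 4(b) for $s=\eta'$. It does not depend on $m$. Next choose $M\ge1$ with
$$\frac2M\sum_{k\ge1}k\,\frac{(2\lambda e^\kappa)^k}{k!}<c_0. \tag{I.1}$$
Finally, use precompactness to choose $B$ so that (3) holds.

Total boundedness gives a measurable partition $B_1,\dots,B_m$ of $\mathcal Z$ and points $z_1,\dots,z_m$ with the following property. If $\bar\ell_h(z)=\ell_h(z_r)$ for $z\in B_r$, then
$$\gamma(z):=\int|\ell_h(z)-\bar\ell_h(z)|\,q(dh)\le\frac1M\qquad(z\in B).$$
Since $\gamma\le1$ everywhere, we have $\gamma/\omega\le2/M$ and $P_w\gamma\le2/M$.

Let $\bar\Lambda$ be the partition function of $\bar\ell$, with the same $q$ and $\lambda$. The order-$k$ term of $\Lambda-\bar\Lambda$ has kernel
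$$\frac{(-\lambda)^k}{k!}\int\big(\ell_h^{\otimes k}-\bar\ell_h^{\otimes k}\big)\,q(dh).$$
By telescoping, its modulus at $(x_1,\dots,x_k)$ is at most $\frac{\lambda^k}{k!}\sum_r\gamma(x_r)$. Since $1/\omega\le2$, its cost is at most $\frac{2k}M\frac{(2\lambda e^\kappa)^k}{k!}$. Thus $\|\Lambda-\bar\Lambda\|<c_0$ by (I.1).

Let $\chi$ be a character, and put $\nu_r=\chi(P\mapsto P(B_r))$. As in Appendix H,
$$\chi(\bar\Lambda)=\int\exp\Big(-\lambda\sum_r\nu_r\ell_h(z_r)\Big)q(dh).$$
Lemmas 7 and 4(b) give $\operatorname{Re}\chi(\bar\Lambda)\ge c_0$. Hence $\chi(\Lambda)\ne0$, and Lemma 6 applies.

(b) Use the plain weight and write
$$1-\Lambda(P)=\sum_{k\ge1}e^{-\lambda}\frac{\lambda^k}{k!}\,P^k\Big[1-\int(1-\ell_h)^{\otimes k}q(dh)\Big].$$
The bracketed kernels take values in $[0,1]$, so $\|1-\Lambda\|\le e^{-\lambda}(e^{\lambda e^\kappa}-1)$. This is less than one for the stated $\kappa>0$. The Neumann series then inverts $\Lambda$, and Lemma 6 applies. ∎

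**The sufficient conditions for precompactness.** The map $z\mapsto\ell_\cdot(z)$ is measurable into the separable Banach space $L^1(q)$, so its law under each $P_w$ is tight. If $\{P_w\}$ is totally bounded in total variation, take a finite $\delta/2$-net. Take also a compact subset of $L^1(q)$ that has mass at least $1-\delta/2$ under each member of the net. Its preimage serves as $B$. Compact families with continuous densities are totally bounded by Scheffé's lemma.

In the other two cases $B=\mathcal Z$ works. For countable $\mathcal H$, the set $[0,1]^{\mathcal H}$ is compact in $L^1(q)$. For a VC class, the dual class is also VC and is therefore totally bounded in $L^1(q)$ (Dudley, 1999, Chapter 4).

## J. Proof of Corollary 8.1

Fix $\lambda>0$. By (A.1), the minimum of $I(W;\hat h)+\lambda\mathbb E\,d$ is attained by $G^\mu$ for any minimizer $\mu$ of $\Psi$. The function $\Psi$ is convex and symmetric, so the uniform $\mu$ is a minimizer. Its channel predicts heads with probability $1/(1+e^{-\lambda(2w-1)})$, and its output law is uniform.

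The rate $R_\lambda$ of this channel increases continuously from $0$ to $\log2$. Its distortion is positive, while $D^L(\log2)=0$. Hence $R_\lambda$ is regular, with subgradient $-1/\lambda$.

The partition function is $e^{-\lambda/2}\cosh(\lambda(w-\frac12))$. Its zeros are $w=\frac12+\frac{i\pi(2k+1)}{2\lambda}$ for $k\in\mathbb Z$. The least value of $|w|+|1-w|$ among them is $\sqrt{1+\pi^2/\lambda^2}=\cosh\eta_\lambda$. Thus $\eta^*=\eta_\lambda$, and Theorem 5 applies. ∎

## K. Proof of Theorem 9

Take $0<\eta<\eta_f$. Form $\mathcal A$ for the full Bernoulli model, with $\kappa=\Phi(\eta)$ and the plain weight. By Lemma 7, the spectrum of the element $x=P\{1\}$ lies in the closed ellipse $|x|+|1-x|\le\cosh\eta$. The holomorphic functional calculus defines an element $f(x)\in\mathcal A$. Point evaluations are characters, so this element is the function $f$.

Build $\hat f$ from a real representation of $f$ as in Appendix F. By (F.1), its bias is $O(e^{-\Phi(\eta)n})$. By (F.2), it is uniformly within $o(1)$ of $f(\hat P_n\{1\})$, so it takes values in $[0,1]$ for large $n$. Letting $\eta\uparrow\eta_f$ shows that the limit superior is at most $e^{-\Phi(\eta_f)}$.

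Suppose that it is strictly smaller. By continuity of $\Phi$, there are $\eta>\eta_f$ and $\kappa>\Phi(\eta)$ with $\operatorname{bias}_n(f)=O(e^{-\kappa n})$. Choose $t>\eta$ with $\eta\log\cosh t<\kappa(t-\eta)$.

Let $p_n(x)$ be the mean of an optimal estimator. Then $|p_n(x)|\le(|x|+|1-x|)^n$ for complex $x$. The difference $p_{n+1}-p_n$ is thus $O(e^{-\kappa n})$ on $[0,1]$ and $O(\cosh^nt)$ at height $t$. Apply the three-lines theorem with $x=\cos^2(\theta/2)$. At all heights up to $\eta$, it gives
$$|p_{n+1}(x)-p_n(x)|\le C\exp\Big(-\frac nt\big[\kappa(t-\eta)-\eta\log\cosh t\big]\Big).$$
So $p_n$ converges uniformly on the ellipse of height $\eta$, and its limit extends $f$ holomorphically. This contradicts $\eta>\eta_f$. ∎
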